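# Prescribed-Time Convergence Implies Robustness for Observers with Hardy-Field Gains Below a Sharp Order–Growth Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a prescribed-time observer must reject disturbances simply because it converges. We consider Lipschitz triangular systems of order $n$, with a noise-free output and a bounded disturbance in the last equation. The output-injection gains belong to a Hardy field (for instance, they are sums of powers of $T-t$), and the $i$-th gain is $O((T-t)^{-i(1+m)})$. It is proven that, over this class of gains, convergence for the undisturbed integrator chain implies convergence for every disturbed nonlinear system if and only if $m(\lfloor n/2\rfloor-1)<1$. The implication therefore holds for every $m$ up to order three. When the inequality fails, we construct a convergent observer whose error is kept from converging by an arbitrarily small disturbance. The same threshold holds for linear state feedback of a disturbed integrator chain.

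## I. Introduction

An observer is usually designed on a nominal model, and its response to disturbances is studied afterwards. High-gain observers attenuate a bounded disturbance but generally leave a residual error [1]. Sliding mode observers remove this error when a bound on the disturbance is available [2].

Prescribed-time designs use gains that diverge at a chosen time $T$. They have been developed for state feedback [3], [4], for observers [5], and for differentiators [6]. For triangular nonlinear systems, Abedou and Mameche [7] consider the gains $L_i\mu^{i(1+m)}$, where $\mu=T/(T-t)$, $m>0$, and $s^n+L_1s^{n-1}+\dots+L_n$ is Hurwitz. They show that the error tends to zero despite bounded disturbances and unmodeled dynamics of any size, and call the observer naturally robust.

These results concern particular designs. For general gains, it is known that convergence requires singular coefficients [8], and indeed nonintegrable ones [9]. A broad class of prescribed-time algorithms is also fragile under measurement noise [10]. To our knowledge, it has not been asked whether disturbance rejection follows from prescribed-time convergence itself. The usual argument from stability to robustness does not apply, because it needs uniform exponential stability, and convergence alone provides no uniformity.

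This paper answers the question for Hardy-field gains that grow no faster than those of [7]. Over this class, convergence implies robustness exactly when
$$m\left(\lfloor n/2\rfloor-1\right)<1. \tag{1}$$
No Hurwitz condition, Lyapunov function or convergence rate is assumed, and the gains may involve several time scales. The only obstruction is a resonance between fast oscillatory modes of asymptotically equal frequency. We bound its effect and show that the exponent in the bound is attained.

The proof uses a theorem of Aschenbrenner, van den Dries and van der Hoeven [11]. It also adapts classical tools: block diagonalization and shearing [12], Perron's unitary triangularization, and integration along a dichotomy [13].

The section **Preliminaries and Problem Formulation** defines the class of gains. The section **Robustness Analysis of Convergent Observers** proves both directions of (1). The section **Examples** gives two observers whose nominal errors can be computed in closed form, one robust and one not.

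## II. Preliminaries and Problem Formulation

### A. Preliminaries

We take $T=1$ (see Remark 1), so that $\mu=1/(1-t)$ and $\dot\mu=\mu^2$. Asymptotic symbols refer to $t\to1^-$, and $f\asymp g$ means $f=O(g)$ and $g=O(f)$. We write $\partial=d/dt$ and $\mathbf i=\sqrt{-1}$.

***Definition 1:*** A *Hardy field* is a field of germs of differentiable real functions of $\mu$, at $\mu=+\infty$, that is closed under differentiation.

The functions built from $\mu$ and real constants by arithmetic operations, $\exp$ and $\log$ form a Hardy field. Every Hardy field lies in a maximal one, $H$, which is real closed and contains all these functions (see [11]). Put $\mathbb K=H[\mathbf i]$.

Every element of $H$ has a limit in $[-\infty,\infty]$. Hence, for $f,g\in\mathbb K$ with $g\neq0$, either $f=O(g)$ or $g=o(f)$. Since $\dot f/\mu\in\mathbb K$ and $\int^1\mu\,dt=\infty$,
$$f\in\mathbb K \text{ bounded}\ \Longrightarrow\ f \text{ converges and } \dot f=o(\mu). \tag{2}$$
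Let $g\in H$ satisfy $\mu^{-c}\le g\le\mu^c$ for some $c$. By l'Hôpital's rule, $\lim \dot g/(\mu g)=\lim\log g/\log\mu$, which is finite. Applying (2) to $f/g$ gives
$$f\in\mathbb K,\ f=O(g)\ \Longrightarrow\ \dot f=O(\mu g). \tag{3}$$

***Lemma 1*** [11, Corollaries 8 and 9]: Every nonconstant differential polynomial in one unknown over $\mathbb K$ has a zero in $\mathbb K$. Every monic linear differential operator over $\mathbb K$ is a product of monic first-order operators over $\mathbb K$.

Both statements are unaffected by replacing $d/d\mu$ with $\partial=\mu^2d/d\mu$. In particular, $\mathbb K$ is algebraically closed.

The substitution $z=Q\zeta$ turns $\dot z=Mz$ into $\dot\zeta=M[Q]\zeta$, where
$$M[Q]=Q^{-1}(MQ-\dot Q).$$
We need the following standard consequence of Lemma 1.

***Lemma 2:*** Let $M\in\mathbb K^{p\times p}$. There is a unitary $U\in\mathbb K^{p\times p}$ such that $M[U]$ is upper triangular. Moreover, $\dot z=Mz$ has a basis of solutions of the form $v\exp\int a\,dt$, with $a\in\mathbb K$, $v\in\mathbb K^p$ and $|v|=1$.

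***Proof:*** Let $\nabla v=\dot v-Mv$. Take $v_0\ne0$ in $\mathbb K^p$ and a monic operator $R$ of least order with $R(\nabla)v_0=0$. Write $R=(\partial-a)R_1$. Then $R_1(\nabla)v_0$ is nonzero and spans a $\nabla$-invariant line. Repeating the argument in the quotient gives a complete invariant flag. The Gram–Schmidt process stays in $\mathbb K$ and yields $U$.

Put $N=M[U]$. Define a unit upper triangular $Y$ by solving in $\mathbb K$, for $j=k-1,\dots,1$,
$$\dot Y_{jk}=(N_{jj}-N_{kk})Y_{jk}+\sum_{j<l\le k}N_{jl}Y_{lk}.$$
Then $N[Y]$ is diagonal, and normalizing the columns of $UY$ gives the basis. ∎

### B. Problem Formulation

Consider the system and observer
$$\begin{aligned}\dot x&=Ax+f(x,u)+B\sigma(t),\qquad y=Cx,\\ \dot{\hat x}&=A\hat x+f(\hat x,u)+K(t)(y-C\hat x).\end{aligned}$$
Here $Ax=(x_2,\dots,x_n,0)^\top$, $B=(0,\dots,0,1)^\top$, $Cx=x_1$, and $f_i$ depends only on $x_1,\dots,x_i$ and $u$. As in [7], $\sigma$ collects the disturbance and the unmodeled dynamics.

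With $\Delta f=f(x,u)-f(\hat x,u)$, the error $e=x-\hat x$ satisfies
$$\dot e=(A-K(t)C)e+\Delta f+B\sigma,\qquad t\in[0,T). \tag{4}$$

***Assumption 1:*** The signal $\sigma$ is measurable and bounded.

***Assumption 2:*** The term $\Delta f$ is measurable, and $|\Delta f_i|\le\gamma\sum_{k\le i}|e_k|$ for some constant $\gamma$ and all $i$.

***Assumption 3:*** The gain $K$ is continuous on $[0,T)$. Its entries, as functions of $\mu$, lie in a common Hardy field, and $K_i=O(\mu^{i(1+m)})$ for a given $m\ge0$.

***Remark 1:*** Assumption 2 holds for $f$ globally Lipschitz in $x$, uniformly in $u$, and under the compactness hypothesis of [7]. Finite sums of real powers of $\mu$ satisfy Assumption 3 for some $m$. Replacing $t,e_i,K_i$ by $t/T,\ T^{i-1}e_i,\ T^iK_i$ preserves all three assumptions, which justifies $T=1$.

***Definition 2:*** A solution of (4) with $\Delta f=0$ and $\sigma=0$ is *nominal*. The gain $K$ is *convergent* if all nominal solutions tend to zero as $t\to T$. It is *robust* if all solutions of (4) satisfying Assumptions 1 and 2 do so.

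The problem is to find all pairs $(n,m)$ for which every convergent gain satisfying Assumption 3 is robust.

## III. Robustness Analysis of Convergent Observers

### A. Estimation Error Dynamics

Choose $H$ containing the gains. The characteristic polynomial of $A-KC$,
$$\chi(s)=s^n+K_1s^{n-1}+\dots+K_n,$$
has roots $s_1,\dots,s_n\in\mathbb K$, all of which are $O(\mu^{1+m})$. Call a root *slow* if it is $O(\mu)$, and *fast* otherwise. We group the roots, with multiplicity, into clusters.

- The slow roots, if any, form the cluster $\alpha=0$, with scale $\omega_0=\mu$.
- Two fast roots belong to the same cluster if their ratio tends to $1$. For each such cluster $\alpha$, choose a member $s_j$ and put $\omega_\alpha=|s_j|$ and $\nu_\alpha=\lim s_j/\omega_\alpha$.

Let $p_\alpha$ be the size of cluster $\alpha$. A fast cluster is *oscillatory* if $\nu_\alpha=\pm\mathbf i$. The *resonance index* of $K$ is
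$$\kappa=\max_{\alpha\ \text{oscillatory}}\ (p_\alpha-1)\lim_{t\to1}\frac{\log(\omega_\alpha/\mu)}{\log\mu},$$
with $\kappa=0$ if no cluster is oscillatory.

Let $\rho_j$ be the scale of the cluster containing $s_j$. Number the roots so that $\rho_1\ge\dots\ge\rho_n\ge\mu$ near $t=1$. Put $\Pi_i=\rho_1\cdots\rho_i$, and note that $\hat K_i=K_i/\Pi_i$ is bounded. We use the transformation
$$z=\Gamma e,\qquad \Gamma=\operatorname{diag}(\Gamma_i),\qquad \Gamma_i=\Pi_n/\Pi_i.$$
Since $\Gamma_1\ge\dots\ge\Gamma_n=1$, we have $|e|\le|z|$, $z_n=e_n$, and $|\Gamma_i\Delta f_i|\le\gamma\sum_{k\le i}|z_k|$.

Along a given solution, define $J=\Gamma\Delta f\,z^\top/|z|^2$, with $J=0$ where $z=0$. Then $J$ is bounded and measurable, and
$$\dot z=Fz+Jz+B\sigma,\qquad F=\Gamma(A-KC)\Gamma^{-1}+\dot\Gamma\Gamma^{-1}. \tag{5}$$
By (3), $\dot\Gamma\Gamma^{-1}=O(\mu)$.

### B. Robustness Analysis

***Theorem 1:*** Let $e$ solve (4) under Assumptions 1–3. Suppose that either

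(a) $\Delta f=0$, or

(b) $K$ is convergent and $\kappa<1$.

Then for every $\varepsilon>0$ there is a nominal solution $e^0$ such that
$$e-e^0=O(\mu^{\kappa-1+\varepsilon}). \tag{6}$$
In particular, a convergent gain satisfying Assumption 3 with $\kappa<1$ is robust.

***Proof:*** We work near $t=1$ with complex solutions, and take real parts at the end. Steps 1–3 construct a particular solution without using convergence. Steps 4 and 5 show that convergence of $e$ controls the larger vector $z$. Step 6 treats the nonlinear terms.

***1. Separating the clusters.*** Identify a vector $e$ with the polynomial $E(s)=\sum_ie_is^{n-i}$. Then $A-KC$ acts as multiplication by $s$ modulo $\chi$. Let $\chi_\alpha$ be the monic factor of $\chi$ belonging to cluster $\alpha$, and expand
$$\frac E\chi=\sum_\alpha\frac{E_\alpha}{\chi_\alpha},\qquad E_\alpha(s)=\frac1{\Pi_n}\sum_{j=1}^{p_\alpha}\zeta_{\alpha,j}\,\omega_\alpha^j\,s^{p_\alpha-j}.$$
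This defines $z=Q_1\zeta$ with $Q_1$ invertible over $\mathbb K$. We claim that $Q_1$ and $Q_1^{-1}$ are bounded.

The coefficient of $s^{n-i}$ in $\omega_\alpha^js^{p_\alpha-j}\chi/\chi_\alpha$ is bounded by a constant times a product of $i$ scales $\rho_k$ with distinct indices. It is therefore $O(\Pi_i)$, so $Q_1$ is bounded.

For the inverse, choose a circle enclosing only cluster $\alpha$. For a fast cluster, its center is $\nu_\alpha\omega_\alpha$ and its radius is a small constant times $\omega_\alpha$. For the slow cluster, its center is $0$ and its radius is a large constant times $\mu$. On this circle, $|w|\asymp\omega_\alpha$ and
$$|\chi(w)|\asymp\prod_k\max(\omega_\alpha,\rho_k)\ge\Pi_i\,\omega_\alpha^{n-i}\quad\text{for every } i.$$
Hence $E(w)/\chi(w)=O(|z|/\Pi_n)$. Hermite's interpolation formula gives
$$E_\alpha(s)=\frac1{2\pi\mathbf i}\oint\frac{E(w)}{\chi(w)}\,\frac{\chi_\alpha(w)-\chi_\alpha(s)}{w-s}\,dw.$$
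The coefficient of $s^{p_\alpha-j}$ in the last fraction is $O(\omega_\alpha^{j-1})$, and the circle has length $O(\omega_\alpha)$. Thus $\zeta=O(|z|)$, which proves the claim.

Multiplication by $s$ acts separately on each $E_\alpha$, modulo $\chi_\alpha$. Its matrix $\Lambda_\alpha$ in the coordinates $\zeta_\alpha$ is $\omega_\alpha$ times a bounded companion matrix, and has characteristic polynomial $\chi_\alpha$. By (2) and (5),
$$F[Q_1]=\operatorname{diag}(\Lambda_\alpha)+O(\mu). \tag{7}$$

***2. Reducing the coupling.*** Put $r_\alpha=\mu/\omega_\alpha$, and treat the fast clusters in order of decreasing scale. At cluster $\alpha$, consider the submatrix with two diagonal blocks: one for $\alpha$, and one for all later clusters including the slow one. Write it as $M_d+R$, with $M_d$ block diagonal and $R$ off-diagonal. Suppose that $R=O(\mu r_\alpha^k)$, which initially holds with $k=0$.

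The two blocks of $M_d/\omega_\alpha$ converge, and their limits have disjoint spectra by the definition of the clusters. The Sylvester equation $M_dX-XM_d=-R$ therefore has an off-diagonal solution $X=O(r_\alpha^{k+1})$ over $\mathbb K$. By (3),
$$(M_d+R)[I+X]=M_d+(I+X)^{-1}(RX-\dot X)=M_d+O(\mu r_\alpha^{k+1}).$$
Repeat until $k=n$, then pass to the next cluster. The form (7) is preserved, and couplings with earlier clusters are only multiplied by bounded matrices.

Finally, apply the unitary transformation of Lemma 2 to each diagonal block. We obtain $Q$ over $\mathbb K$, with $Q$ and $Q^{-1}$ bounded, such that $M=F[Q]$ satisfies
$$\begin{aligned}&M_{\alpha\alpha}=O(\omega_\alpha)\ \text{ is upper triangular},\\ &M_{\alpha\alpha'}=O\big(\mu\min(r_\alpha,r_{\alpha'})^n\big),\qquad\alpha\ne\alpha'.\end{aligned} \tag{8}$$
For fast $\alpha$, (2) shows that $\lim M_{\alpha\alpha}/\omega_\alpha$ is similar to $\lim\Lambda_\alpha/\omega_\alpha$. All its diagonal entries therefore equal $\nu_\alpha$.

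***3. A particular solution.*** Let $S$ be block diagonal, with blocks $\operatorname{diag}(1,r_\alpha,\dots,r_\alpha^{p_\alpha-1})$ for oscillatory clusters and identity blocks otherwise. Put $W=QS$ and $z=W\eta$. For every $\varepsilon>0$,
$$W=O(1),\qquad W^{-1}=O(\mu^{\kappa+\varepsilon}). \tag{9}$$
Write $F[W]=N+R$, where $N$ is the block diagonal part. By (8), $N$ is upper triangular and $R=o(\mu)$. Moreover,
$$N_{jk}=O\big(\mu+|\operatorname{Re}N_{jj}|\big),\qquad k>j. \tag{10}$$
Indeed, these entries are $O(\mu)$ in the slow block and, because of $S$, in the oscillatory blocks. In the other blocks, $|\operatorname{Re}N_{jj}|\asymp\omega_\alpha$.

Let $\|g\|_\beta=\sup_{[t_0,1)}\mu^{-\beta}|g|$ and $\mu_0=\mu(t_0)$. Call $\beta\in\mathbb R$ *admissible* if it differs from the $n$ limits of $\operatorname{Re}N_{jj}/\mu$. For admissible $\beta$ and $t_0$ near $1$, we construct a linear operator $\mathcal G$ such that $\eta=\mathcal Gg$ satisfies
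$$\dot\eta=(N+R)\eta+g,\qquad\|\eta\|_\beta\le c\|g\|_{\beta+1}, \tag{11}$$
with $c$ independent of $t_0$.

Put $\lambda=N_{jj}-\beta\mu$. Its real part has constant sign near $1$, and $|\operatorname{Re}\lambda|\asymp\mu+|\operatorname{Re}N_{jj}|$. The scalar equation $\dot\eta_j=N_{jj}\eta_j+\tilde g$ has the solution
$$\mu(t)^{-\beta}\eta_j(t)=\int_{t_*}^t\exp\Big(\int_\tau^t\lambda\Big)\mu(\tau)^{-\beta}\tilde g(\tau)\,d\tau,$$
where $t_*=t_0$ if $\operatorname{Re}\lambda<0$ and $t_*=1$ otherwise. In both cases $\|\eta_j\|_\beta\le\|\tilde g/\operatorname{Re}\lambda\|_\beta$. Back substitution and (10) give (11) when $R=0$. Since $R=o(\mu)$, a Neumann series gives (11) in general.

Choose a small $\varepsilon>0$ such that $\beta=\kappa-1+2\varepsilon$ is admissible. By (9) and (11), $\mathcal Hg=W\mathcal G(W^{-1}g)$ solves $\dot z=Fz+g$, and
$$\|\mathcal Hg\|_{\kappa-1+2\varepsilon}\le c\|g\|_\varepsilon. \tag{12}$$
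If $\Delta f=0$, then $z-\mathcal H(B\sigma)$ is nominal. As $\varepsilon$ is arbitrarily small, this proves case (a). From now on, $K$ is convergent.

***4. The last gain cannot be small.*** We show that
$$1/\hat K_n=O(\mu^\delta)\quad\text{for every }\delta>0. \tag{13}$$
Otherwise $\hat K_n=O(\mu^{-\delta})$ for some $\delta>0$. Let $q$ be the number of fast roots, and set $K_0=\Pi_0=1$ and $e_0=z_0=0$. The product of the fast roots dominates the symmetric function $K_q$, so $K_q\asymp\Pi_q$. Hence $q<n$ and
$$\psi:=K_n/K_q=O(\mu^{n-q-\delta}).$$

For a nominal solution, put $\xi=e_n-\psi e_q$. Then $\dot\xi=-\psi e_{q+1}-\dot\psi e_q$. Since $e_q=\mu^{q-n}z_q$ and $e_{q+1}=\mu^{q+1-n}z_{q+1}$, (3) gives
$$|\xi-e_n|\le c\mu^{-\delta}|z|,\qquad|\dot\xi|\le c\mu^{1-\delta}|z|. \tag{14}$$

Write $z=Q\zeta$ and $\xi=\ell\zeta$. The row $\ell=B^\top Q+o(1)$ has entries in $\mathbb K$ and a nonzero limit $\bar\ell$. By (14), $\dot\ell+\ell M=o(\mu)$. Then (2) and (8) give $\ell_\alpha M_{\alpha\alpha}=o(\mu)$ for each $\alpha$. Thus $\bar\ell_\alpha=0$ for every fast cluster, while
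$$\bar\ell_0\ne0,\qquad\bar\ell_0\bar M=0,\qquad\text{where }\bar M=\lim M_{00}/\mu.$$
The row $\bar\ell_0$ vanishes on the generalized eigenspaces of the nonzero eigenvalues of $\bar M$. So some $v$ in the generalized kernel of $\bar M$ satisfies $\bar\ell_0v=1$.

Fix an admissible $\beta\in(0,\delta)$, with its operator $\mathcal G$. Let $\tilde\eta$ have zero fast blocks and slow block $\exp(\bar M\log(\mu/\mu_0))v$. This is a polynomial in $\log(\mu/\mu_0)$, so $|\tilde\eta|\le c(\mu/\mu_0)^\beta$. Its residual $g=(N+R)\tilde\eta-\dot{\tilde\eta}$ satisfies $|g|\le o(\mu)|\tilde\eta|$.

By (11), $\eta=\tilde\eta+\mathcal Gg$ is nominal, and $\mu_0^\beta\|\mathcal Gg\|_\beta\to0$ as $t_0\to1$. For this solution, $\xi(t_0)\to1$ as $t_0\to1$, and $|z|\le c(\mu/\mu_0)^\beta$ with $c$ independent of $t_0$. Integrating (14) with $dt=d\mu/\mu^2$ gives
$$\sup_{[t_0,1)}|e_n-\xi(t_0)|=O(\mu_0^{-\delta}).$$
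For $t_0$ near $1$, we get $|e_n|\ge1/2$ on $[t_0,1)$. This contradicts convergence and proves (13).

***5. Size of the nominal solutions.*** We show that every nominal solution satisfies
$$z=O(\mu^\delta)\quad\text{for every }\delta>0. \tag{15}$$
By Lemma 2, it suffices to treat $z=v\exp\int a\,dt$ with $|v|=1$. The rows of $\dot z=Fz$ read
$$\dot v_i+(a-\dot\Gamma_i/\Gamma_i)v_i=\rho_{i+1}v_{i+1}-\hat K_i\rho_1v_1, \tag{16}$$
where the term $\rho_{i+1}v_{i+1}$ is absent for $i=n$.

Put $\theta=|a|+\mu$, and suppose that $v_n=O(\mu^{-\delta})$. Row $n$, with (3) and (13), gives $\rho_1v_1=O(\theta\mu^{-\delta/2})$. We distinguish two kinds of indices.

- The indices with $\theta=O(\rho_i)$ form an initial segment, possibly empty. On it, $v_i=O(\mu^{-\delta/2})$ by induction. The case $i=1$ follows from the last estimate. For $i>1$, row $i-1$ of (16) and (3) give $\rho_iv_i=O(\theta\mu^{-\delta/2})$.
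- For the other indices, $\mu\le\rho_i=o(\theta)$, so $|a|\asymp\theta$. Row $i$ gives $av_i=o(\theta)$, and hence $v_i\to0$.

Thus $v\to0$, contradicting $|v|=1$. Therefore $1/v_n=O(\mu^\delta)$. Since $|z|=|e_n|/|v_n|$ and $e_n\to0$, (15) follows.

***6. The nonlinear terms.*** Let $\kappa<1$, and choose $\varepsilon$ in (12) so that $\kappa-1+2\varepsilon<0$. Keep fixed the matrix $J(t)$ of the given solution. For each nominal $z^0$, consider
$$w=z^0+\mathcal H(Jw+B\sigma). \tag{17}$$
By (15), $\|z^0\|_\varepsilon<\infty$. By (12),
$$\|\mathcal H(Jw)\|_\varepsilon\le c\,\mu_0^{\kappa-1+\varepsilon}\|w\|_\varepsilon.$$
For $t_0$ near $1$, (17) therefore has a unique solution with $\|w\|_\varepsilon<\infty$. It solves the linear equation (5), and $w-z^0=O(\mu^{\kappa-1+2\varepsilon})$.

The map $z^0\mapsto w$ is affine, and it is injective because (17) recovers $z^0$ from $w$. The nominal solutions and the solutions of (5) both form affine spaces of dimension $n$, so the map is onto. The given solution is thus one of these $w$, which proves (6). ∎

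### C. Loss of Robustness by Resonance

We now add lower-order terms to the gains of [7] and allow roots on the imaginary axis. The construction combines a state scaling with a change of time, in the spirit of [3]–[5].

***Theorem 2:*** Let $m>0$. Let $h(s)=s^n+L_1s^{n-1}+\dots+L_n$ be real, with $L_n\ne0$ and all roots in $\operatorname{Re}s\le0$. Suppose that $\mathbf i\Omega$, $\Omega>0$, is a root of multiplicity $p$. Then there are a convergent gain
$$K_i=L_i\mu^{i(1+m)}+\sum_{k=0}^{i-1}c_{ik}\,\mu^{i+km},\qquad c_{ik}\in\mathbb R, \tag{18}$$
and a smooth bounded $\sigma$ on $[0,1)$ such that (4), with $\Delta f=0$, has a solution satisfying
$$e_n=\mu^{m(p-1)-1}\big(\sin(\Omega\mu^m/m)+o(1)\big). \tag{19}$$

***Proof:*** Put $\phi=\mu^m/m$, $\omega=\dot\phi=\mu^{1+m}$ and $\partial_\phi=\omega^{-1}\partial$. Fix $b>(n-1)(1+2m)$, and define the gains by the operator identity
$$P:=\omega^n\mu^{-b}\circ h(\partial_\phi)\circ\mu^b=\sum_{i=0}^n\partial^{n-i}\circ K_i. \tag{20}$$
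Moving a power of $\mu$ to the right of $\partial$ creates one extra term, in which $\partial$ is replaced by a constant times $\mu$. Hence $K_0=1$ and the gains have the form (18). With $\Delta f=0$, equation (4) is equivalent to
$$e_{i+1}=\dot e_i+K_ie_1\quad(i<n),\qquad Pe_1=\sigma.$$

***1. Without disturbance.*** We have $e_1=\mu^{-b}g(\phi)$, where $h(\partial_\phi)g=0$. The function $g$ and its derivatives are $O(\phi^{n-1})$. Therefore $e_i=O(\mu^{-b}\phi^{n-1}\omega^{i-1})\to0$, and $K$ is convergent.

***2. With disturbance.*** Take $e_1=\omega^{-n}\mu^{mp}\cos\Omega\phi$ and $\sigma=Pe_1$. Then $\mu^be_1$ is a constant times $\phi^c\cos\Omega\phi$ for some real $c$. Since $\mathbf i\Omega$ has multiplicity $p$,
$$h(\partial_\phi)\big(\phi^ce^{\mathbf i\Omega\phi}\big)=e^{\mathbf i\Omega\phi}\,h(\partial_\phi+\mathbf i\Omega)\phi^c=O(\phi^{c-p}).$$
Thus $\sigma=O(\mu^{mp}\phi^{-p})=O(1)$.

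In $e_n=\sum_{k=0}^{n-1}\partial^{n-1-k}(K_ke_1)$, the leading terms are those in which every derivative falls on the cosine. With $L_0=1$, the identity $h(\mathbf i\Omega)=0$ gives $\sum_{k<n}L_k(\mathbf i\Omega)^{n-1-k}=\mathbf iL_n/\Omega$. Hence
$$e_n=-\frac{L_n}{\Omega}\,\frac{\mu^{mp}}{\omega}\big(\sin\Omega\phi+o(1)\big).$$
Multiplying $e$ and $\sigma$ by $-\Omega/L_n$ gives (19). ∎

If $p$ is the largest multiplicity of an imaginary root of $h$, the gain (18) has $\kappa=m(p-1)$. Its nominal errors decay faster than any given power of $1-t$ when $b$ is large. The exponent $\kappa-1$ in Theorem 1 is therefore sharp.

### D. The Exact Threshold

***Theorem 3:*** Fix $n\ge1$ and $m\ge0$. Every convergent gain satisfying Assumption 3 is robust if and only if
$$m\left(\lfloor n/2\rfloor-1\right)<1.$$
If the left side equals $1$, there is a convergent gain in this class for which an arbitrarily small bounded disturbance prevents convergence from every initial error. If it exceeds $1$, the error can moreover be made unbounded.

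***Proof:*** Since $\chi$ is real, the conjugate of an oscillatory cluster is a different cluster of the same size. Thus $p_\alpha\le\lfloor n/2\rfloor$ for such clusters. Also $\omega_\alpha/\mu=O(\mu^m)$. Condition (1) therefore gives $\kappa<1$, and Theorem 1 applies.

If (1) fails, then $m>0$ and $p=\lfloor n/2\rfloor\ge2$. Apply Theorem 2 to $h(s)=(s^2+1)^p(s+1)^{n-2p}$. The exponent in (19) is nonnegative. Any other solution differs from this one by a nominal solution, so it also satisfies (19). By linearity, $\sigma$ can be multiplied by any nonzero constant. ∎

***Corollary 1:*** Consider $\dot x=Ax+B(u+\sigma)$ with $u=-\sum_iK_ix_{n+1-i}$. Condition (1) is necessary and sufficient for the following property: whenever a gain satisfying Assumption 3 brings all solutions to zero at $T$ for $\sigma=0$, it does so for every bounded measurable $\sigma$.

***Proof:*** The reversed state $\tilde x_i=x_{n+1-i}$ obeys $\dot{\tilde x}=(A-KC)^\top\tilde x+C^\top\sigma$. For $z=\Gamma_1\Gamma^{-1}\tilde x$, we have $|x|\le|z|$ and
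$$\dot z=\big(F^\top+O(\mu)\big)z+C^\top\sigma,$$
with system matrix over $\mathbb K$. The transformation $(Q_1^{-1})^\top$ gives (7) with blocks $\Lambda_\alpha^\top$. Steps 2 and 3 then give a particular solution that is $O(\mu^{\kappa-1+\varepsilon})$, which proves sufficiency.

For necessity, take $h$ as in Theorem 3 and write the operator in (20) as $P=\sum_iK_i\partial^{n-i}$. These gains again have the form (18), and the closed loop is $Px_1=\sigma$ with $x_i=\partial^{i-1}x_1$. The nominal estimate of Theorem 2 is unchanged. For its forced solution, $x_n$ oscillates with amplitude $\asymp\mu^{m(p-1)-1}$. ∎

***Remark 2:*** The Hardy-field hypothesis cannot simply be dropped, even for $n=1$. Following Perron's use of $\sin\log$ coefficients [14], let $G=\mu^{4+2\sin\log\mu}$ and $K_1=\dot G/G=O(\mu\log\mu)$. Nominal errors are multiples of $1/G$ and tend to zero. For $\sigma=1$ and $e(0)=0$, we have $e=G^{-1}\int_0^tG$. When $\log\mu=2k\pi+3\pi/2$, $G$ equals $\mu^2$, while the earlier interval $2k\pi\le\log\mu\le2k\pi+\pi$ contributes at least $c\mu^3$ to the integral. Hence $e$ is unbounded.

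## IV. Examples

Both examples have $T=1$ and $m=1$, and can be checked by substitution. Primes denote $d/d\mu$.

### A. Example 1

Let $n=2$, $K_1=6\mu$ and $K_2=\mu^4+6\mu^2$. The nominal errors are
$$e_1=\mu^{-4}g,\qquad e_2=\mu^{-2}g'+2\mu^{-3}g,\qquad g''+g=0,$$
so the gain is convergent. Its leading polynomial $s^2+1$ is not Hurwitz, and the theorem of [7] does not apply. By Theorem 3, the error nevertheless tends to zero at $t=1$ for every disturbance and nonlinearity satisfying Assumptions 1 and 2.

### B. Example 2

Let $n=4$, which is exactly at the threshold, and take
$$\begin{aligned}K_1&=20\mu,&K_2&=2\mu^4+120\mu^2,\\ K_3&=12\mu^5+240\mu^3,&K_4&=\mu^8+12\mu^6+120\mu^4.\end{aligned}$$
With $\Delta f=0$, the solutions of (4) are
$$\begin{aligned}e_1&=\mu^{-8}g,\\ e_2&=\mu^{-6}g'+12\mu^{-7}g,\\ e_3&=\mu^{-4}(g''+2g)+6\mu^{-5}g'+36\mu^{-6}g,\\ e_4&=\mu^{-2}(g'''+2g')+2\mu^{-3}(g''+2g)+6\mu^{-4}g'+24\mu^{-5}g,\end{aligned}$$
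where $g''''+2g''+g=\sigma$.

For $\sigma=0$, the function $g$ and its derivatives are $O(\mu)$, so $e=O(1-t)$ and the gain is convergent. For $\sigma=\cos\frac1{1-t}$, a particular solution is $g=-\frac18\mu^2\cos\mu$. Every initial error then leads to
$$e_4(t)=\frac18\sin\frac1{1-t}+O(1-t).$$

## V. Conclusion

For Hardy-field gains with $K_i=O(\mu^{i(1+m)})$, prescribed-time convergence on the integrator chain guarantees robustness to bounded last-equation disturbances and Lipschitz triangular terms exactly when $m(\lfloor n/2\rfloor-1)<1$. Below this threshold, a design in the class needs no separate robustness proof. At or above it, robustness can fail, but only through repeated fast oscillatory modes. For an individual convergent gain, $\kappa<1$ is a sufficient condition, and we do not claim that it is necessary. Measurement noise and the behavior after $T$ are not covered.
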